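\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\smt}[1]{\mathsf{#1}}
\newcommand{\diff}{\smt{diff}}
\newcommand{\select}[2]{#1[#2]}
\newcommand{\store}[3]{#1\langle #2\lhd #3\rangle}

\title{A Short Proof that the Alternation-Free\\
Array Property Fragment Lacks Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  Model checkers that build invariants from Craig interpolants need a logic
  that can express its own interpolants.
  Hoenicke and Schindler showed that the alternation-free array property
  fragment is not such a logic, even if the function $\diff$ is added.

  We give a shorter proof of their theorem.
  It shows that no Boolean combination of universal formulas, quantified over
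  the integers, separates the arrays that are eventually~$0$ from those that
  are eventually~$1$.
  The proof consists of one extremal choice and one structural induction.
  It needs neither a sequence of models nor an analysis of index guards.
\end{abstract}

\section{Introduction}

Craig interpolants are a standard source of candidate invariants in software
model checking~\cite{HJMM04,McM06,Rue26}.
Since an interpolant becomes part of later solver queries, it should belong to
the same decidable fragment as the formulas it was computed from.
For programs whose invariants quantify over array indices, a natural choice is
the array property fragment~\cite{BMS06} in its alternation-free
form~\cite{BM07}, which is closed under the Boolean operations.

Hoenicke and Schindler~\cite{HS19} proved that this fragment is not closed
under interpolation, and that the function $\diff$, which repairs the
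quantifier-free case~\cite{BGR12}, does not help.
Adapting an argument of Drews and Albarghouthi for EPR~\cite{DA16}, they define
an infinite sequence of models that satisfy the two input formulas in turn, and
show that every candidate interpolant stabilises along it.
This requires a stabilisation threshold for each term, control of both the
prefix and the suffix of each array, and a case analysis of index guards that
moves a falsifying tuple of indices into the stable prefix.
Later work on array interpolation cites their result~\cite{GGKN22,RR26}, and we
know of no other proof.

In this paper we replace the sequence by a single choice.
Given a candidate interpolant, we take an array that falsifies as many of its
universal parts as possible.
Finitely many cells witness these failures, so by maximality the remaining
cells have no influence on the candidate.
In our example, the remaining cells can be filled to satisfy either input
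formula.
The argument ignores the syntactic restrictions of the fragment and thus covers
all Boolean combinations of universal formulas with integer variables.

From~\cite{HS19} we keep the ideas of fixing a convenient interpretation of
$\diff$ and of carrying a false instance from one model to another by induction
on terms.
Our finite set of cells resembles the index set of~\cite{BMS06}.
The extremal step is a form of the classical fact that a Boolean combination of
closed sets cannot separate two dense sets.
The same phenomenon distinguishes ``eventually always'' from Boolean
combinations of safety properties in temporal logic~\cite{MP90}.
The proof below does not rely on any of these results.

\section{Notation and Basic Definitions}

As in~\cite{HS19}, we work in the theory $\T$ of arrays and integers with the
SMT-LIB semantics~\cite{BFT17}.
Only two sorts of terms will occur: integers, interpreted as $\Z$, and arrays,
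interpreted as the set of all functions $\Z\to\Z$.
The \emph{select} term $\select{s}{t}$ denotes the entry of $s$ at index $t$.
The \emph{store} term $\store{s}{t}{u}$ denotes the array that has the entry
$u$ at index $t$ and agrees with $s$ elsewhere.
Equality is available on both sorts.
The \emph{arithmetic symbols} are the integer constants and $+,-,*,<,\leq$.
Any further functions and predicates on $\Z$ with a fixed meaning, such as
divisibility, may be added.

We also admit the symbol $\diff$, which maps two arrays to an index.
A model may interpret it by any function such that, for all $x,y\colon\Z\to\Z$,
\begin{equation}\label{eq:diff}\tag{$*$}
  x\neq y \quad\text{implies}\quad x(\diff(x,y))\neq y(\diff(x,y))\,.
\end{equation}

Let $A$ and $B$ be closed formulas, possibly with uninterpreted constants, such
that $A\land B$ has no model in $\T$.
We call $(A,B)$ an \emph{interpolation problem}.
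A term or formula is \emph{shared} if each of its uninterpreted symbols occurs
in both $A$ and $B$; the theory symbols, including $\diff$, may be used freely.
An \emph{interpolant} is a shared closed formula that is true in all models of
$A$ and false in all models of $B$.
A fragment is \emph{closed under interpolation} if it contains an interpolant
for every interpolation problem formed from its formulas.

\section{The Array Property Fragment}

An \emph{array property}~\cite{BMS06} has the shape
$\forall\bar j.\ \varphi_I(\bar j)\rightarrow\varphi_V(\bar j)$ with integer
variables~$\bar j$.
Its \emph{index guard} $\varphi_I$ is built with $\land$ and $\lor$ from ground
literals and from atoms $j\leq t$, $t\leq j$, $j=t$, $j\leq j'$ and $j=j'$,
where $j,j'$ belong to $\bar j$ and $t$ is ground.
Its \emph{value constraint} $\varphi_V$ is quantifier-free and uses the
variables only in reads $\select{s}{j}$ that are not nested in other array
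operations.
Following~\cite{BM07,HS19}, the (alternation-free) \emph{array property
fragment} is the Boolean closure of the array properties and the ground
formulas.

We need this definition only to see that our example lies in the fragment.
For candidate interpolants a coarser description suffices.
A \emph{universal formula} is a closed formula $\forall\bar j.\ \psi(\bar j)$,
where $\psi$ is quantifier-free and $\bar j$ is a possibly empty list of
integer variables.
Its \emph{instances} are the ground formulas $\psi(\bar n)$ for integer
constants $\bar n$.
It is false in a model exactly if one of its instances is.
Every formula of the array property fragment is a Boolean combination of
universal formulas.

\section{Interpolation in the Array Property Fragment}

Our counterexample has a single shared array.

\begin{example}\label{ex:main}
  The array properties
  \begin{align*}
    A:&\quad \forall\smt{i}.\ \smt{k}\leq\smt{i}\rightarrow
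             \select{\smt{a}}{\smt{i}}=0\\
    B:&\quad \forall\smt{j}.\ \smt{l}\leq\smt{j}\rightarrow
             \select{\smt{a}}{\smt{j}}=1
  \end{align*}
  contradict each other at the index $\max(\smt{k},\smt{l})$.
  The only uninterpreted symbol they share is $\smt{a}$.
  Quantifying $\smt{k}$ existentially in $A$ gives the interpolant
  ``$\smt{a}$ is eventually~$0$'', which has a quantifier alternation.
\end{example}

\begin{theorem}\label{thm:main}
  No Boolean combination of universal formulas is an interpolant for
  Example~\ref{ex:main}.
  Hence the alternation-free array property fragment is not closed under
  interpolation, with or without $\diff$.
\end{theorem}

\begin{proof}
  Let $I$ be a Boolean combination of shared universal formulas
  $\varphi_1,\dots,\varphi_m$.
  Let $\diff$ return the first index in the list $0,1,-1,2,-2,\dots$ at which
  its arguments differ, and $0$ if there is none.
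  This satisfies~\eqref{eq:diff}.
  The value of a shared closed term or formula $e$ now depends only on the
  array $x$ assigned to $\smt{a}$, and we denote it by $e^x$.

  Choose $x$ so that as many of $\varphi_1,\dots,\varphi_m$ as possible are
  false, and for each false one choose a false instance.
  Consider the finite set
  \[
    F:=\{\,t^x \mid t \text{ is an integer subterm of a chosen instance}\,\}
  \]
  and any array $y$ that agrees with $x$ on $F$.
  By structural induction, every subterm or subformula $e$ of a chosen instance
  has the following properties.
  \begin{enumerate}
    \item If $e$ is an integer term or a formula, then $e^y=e^x$.
    \item If $e$ is an array term, then $e^y=e^x$ on $F$, while $e^x=x$ and
      $e^y=y$ outside~$F$.
  \end{enumerate}
  For $\smt{a}$ this holds by the choice of $y$.
  Arithmetic symbols, equality of integers and Boolean connectives preserve
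  Property~1.
  In $\select{s}{t}$ and $\store{s}{t}{u}$ the index $t^y=t^x$ lies in $F$, so
  the same value is read from, or written to, the same cell of $F$ under $x$
  and under $y$.
  Finally, for array terms $s$ and $s'$, the values of $s=s'$ and $\diff(s,s')$
  are determined by the set of indices at which $s$ and $s'$ differ.
  By Property~2, this is the same subset of $F$ under $x$ and under $y$.

  Thus the chosen instances remain false under $y$, and so every $\varphi_r$
  that is false under $x$ is false under $y$.
  By the choice of $x$, no further $\varphi_r$ is false under $y$.
  Therefore $I^y=I^x$ for every $y$ that agrees with $x$ on $F$.

  For $c\in\{0,1\}$, let $y_c$ agree with $x$ on $F$ and have the entry $c$
  everywhere else.
  With $\smt{k}$ and $\smt{l}$ greater than all elements of $F$, the array
  $y_0$ gives a model of $A$ and $y_1$ gives a model of $B$.
  Since $I$ has the same value in both, it is not an interpolant.
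  \qed
\end{proof}

This completes the proof of the theorem of~\cite{HS19}.
With one more observation, the argument also applies to the example used there.

\begin{remark}\label{rem:original}
  No Boolean combination of universal formulas is an interpolant for
  \[
    A':\ \forall\smt{i}.\ \select{\smt{a}}{\smt{i}}<\select{\smt{b}}{\smt{k}}
    \qquad\text{and}\qquad
    B':\ \forall\smt{j}.\
      \lnot(\select{\smt{a}}{\smt{l}}<\select{\smt{b}}{\smt{j}})\,.
  \]
  To see this, let $x$ and $y$ in the proof range over those assignments to
  $(\smt{a},\smt{b})$ in which $\smt{a}$ has only even and $\smt{b}$ only odd
  entries.
  In Property~2, an array term now coincides outside $F$ with the array,
  $\smt{a}$ or $\smt{b}$, from which it is built.
  The one new case is a comparison, by $=$ or $\diff$, of two terms built from
  different arrays.
  By parity they differ everywhere outside $F$, so again they differ at the
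  same indices under $x$ and under $y$.
  For the last step, take $\smt{k},\smt{l}\notin F$ and an even number $N$
  greater than all entries of both arrays of $x$ on $F$.
  Filling the cells of $(\smt{a},\smt{b})$ outside $F$ with $(N,N+1)$ gives a
  model of $A'$, and filling them with $(N,N-1)$ gives a model of $B'$.
\end{remark}

\section{Conclusion}

We have given a short proof of the theorem of Hoenicke and Schindler, including
its version with $\diff$.
The reason for the theorem is that finitely many suitably filled cells decide a
candidate interpolant, whereas they never decide whether the array ends in
zeros or in ones.

The restrictions that make the array property fragment decidable play no part
in this.
Allowing nested reads, arbitrary quantifier-free guards or more arithmetic
therefore does not restore interpolation, as long as the formulas remain
Boolean combinations of universal formulas with integer variables.

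\end{document}
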